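# PT-MLP: Model-based Reinforcement Learning Is as Easy as Planning and Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based Reinforcement Learning (RL) combines a supervised learner with a planner. Known ways of making this pair explore efficiently need extra structure, such as features, a bounded eluder dimension, or computable density ratios. We show that an efficient planner already supplies all the structure that is needed.

Consider Gaussian dynamics whose mean lies in an arbitrary finite class of bounded functions. We turn any planner that evaluates its reward at $q$ points into a reward-free learner that uses polynomially many episodes, planner calls and least-squares calls. Hence, given least squares, polynomial-time learning for black-box rewards is possible **if and only if** polynomial-time planning is. The same holds for arbitrary transition classes, given a penalized likelihood oracle.

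The algorithm runs the planner on an empty goal and records where it looks. This record is necessary: a learner that sees only the planner's output needs exponentially many episodes or calls, even at witness rank two. At constant coverability, our sample complexity is linear in $q$ up to logarithms, and this is optimal.

## 1. Introduction

Much of the appeal of model-based RL is its modularity. One fits a model by supervised learning and hands it to an existing planner. General theories of exploration give up this modularity, because they optimize jointly over policies and plausible models (Sun et al., 2019; Kakade et al., 2020; Foster et al., 2021).

Song & Sun (2021) restored it for Kernelized Nonlinear Regulators (KNRs) and linear MDPs. Their algorithm PC-MLP needs only maximum likelihood estimation (MLE) and an ordinary planner. Its bonus, however, is built from known features in which the model is linear. Their practical variant uses a neural network model and random features, and has no guarantee. This leaves a basic question:

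*Do a supervised learner and a planner suffice for exploration when the model class is arbitrary?*

We show that the answer depends on whether the learner may watch the planner work. A planner that can find every reachable goal must, when the goal is empty, look in every reachable region. The points at which it evaluates the reward, which we call its *trace*, can therefore replace the features. A bonus has to cover the model's error only on the trace, because the planner cannot tell such a bonus from one that covers the error everywhere.

The planner may reset, differentiate or invert the model. Its trace may thus contain unreachable states, and it comes with no policy for visiting them. This is the main difficulty.

We make two contributions.

1. **A general reduction.** We give PT-MLP (Model Learning and Planning with Planner Traces), which reduces reward-free exploration to planning and supervised learning for every finite model class. For Gaussian dynamics, including neural network models, it needs only unweighted least squares. The planner may be weak: it need only reach a goal with an inverse-polynomial fraction of the best probability. As a consequence, efficient learning and efficient planning are equivalent.

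2. **Matching obstructions.** Without the trace, the reduction is impossible even at witness rank two. With the trace, the number of episodes must still grow linearly in its length. Outside the Gaussian case, plain MLE is not enough.

A planner with a short trace exists only if the system is approximately coverable (Lemma 10), and coverability is known to make exploration *statistically* possible (Xie et al., 2023; Amortila et al., 2024). Our contribution is computational.

Section 2 reviews related work and Section 3 gives the setting. Section 4 describes the algorithm, Section 5 states its guarantees, and Section 6 states the lower bounds. All proofs are in the appendices.

## 2. Related Works

Ordinary planning is known to suffice when a bonus can be computed from the structure of the class. This covers kernelized dynamics (Song & Sun, 2021; Sukhija et al., 2025), bounded pointwise eluder dimension (Wang et al., 2020) and low-rank MDPs (Agarwal et al., 2020). Recent work reduces the number or strength of the oracle calls in linear and low-rank MDPs (Hu et al., 2026; Huang et al., 2026).

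The closest general result is that of Amortila et al. (2024), who explore under coverability. Their reductions to standard policy optimization build rewards from density ratios. One needs a known covering distribution and the occupancy densities. The other needs the stronger condition of pushforward coverability. We need neither, and Theorem 4 separates PT-MLP from every method that uses only the planner's output.

On the negative side, realizable regression does not suffice for RL under cryptographic assumptions (Golowich et al., 2024; Rohatgi & Foster, 2025). Planning alone does not suffice in robust bandits unless NP = RP (Kosoy & Pathak, 2026). There is no conflict with our results: we assume both a planner and a fitting oracle, and we call the latter on non-realizable data.

Several ingredients are borrowed.

- The outer loop combines the explore-or-stop test of Kearns & Singh (2002) with the policy cover of PC-MLP.
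- Planning toward model disagreement appears in Henaff (2019) and Sekar et al. (2020).
- The construction of our bonus adapts the Rejectron algorithm for selective classification (Goldwasser et al., 2020).
- Adding randomly labeled points to a fitting problem comes from smoothed online learning (Block et al., 2022; Haghtalab et al., 2022).

To our knowledge, using the planner's trace as the test distribution is new, as is the resulting equivalence.

## 3. Preliminaries

We consider an episodic MDP with horizon $H$, initial state $s_0$ and unknown transition $P^\star$. We write $x=(s,a)$ and index steps by $h=0,\dots,H-1$. A reward is a sequence of functions $r_h(x)\in[0,1]$. The policy class $\Pi$ is closed under mixtures and may contain history-dependent policies. It may be the class of all policies. All sets and functions are assumed measurable.

**Assumption 1 (Model Realizability).** The class $\mathcal P$ is finite and contains $P^\star$.

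For networks with $p$ weights of $b$ bits, $\ln|\mathcal P|\le pb$. We treat two cases, each with a discrepancy $\rho(P,P')(x)\in[0,1]$ and a scale $G\ge1$. We assume that we can sample from any given model and evaluate likelihoods and $\rho$.

**Gaussian Dynamics.** Here $P_f(\cdot|x)=\mathcal N(f(x),\sigma^2I)$, where $f$ ranges over an arbitrary class with $\|f(x)\|_2\le F$. Set $G=\max\{1,F/\sigma\}$, rescale states so that $\sigma=1$, and let
$$\rho(P_f,P_{f'})(x)=\frac{\|f(x)-f'(x)\|_2}{2G}.$$
The fitting oracle returns a least-squares solution on any finite dataset. This is the MLE oracle.

**General Dynamics.** Here $\mathcal P$ is arbitrary, $G=1$, and $\rho$ is the total variation distance between $P(\cdot|x)$ and $P'(\cdot|x)$. Given data $\mathcal D$, a list of points $Z$, a model $P'$ and $\lambda\ge0$, the fitting oracle returns a maximizer over $P\in\mathcal P$ of
$$\sum_{(x,s')\in\mathcal D}\ln P(s'|x)+\lambda\sum_{z\in Z}\rho(P,P')(z)^2. \tag{1}$$
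This is a supervised problem that involves no policies or rollouts.

Let $\mathrm{He}^2(p,p')=1-\int\sqrt{pp'}$ be the squared Hellinger distance. In both cases, at every $x$,
$$\|P-P'\|_{tv}\le G\rho(P,P'),\qquad \rho(P,P')^2\le3\,\mathrm{He}^2(P,P'). \tag{2}$$
See Appendix C.

**Additional Notations.** Let $\mathbb P^\pi_P$ be the law of a trajectory of $\pi$ in $P$, and let $d^\pi_{P,h}$ be the law of $x_h$. Write $d^\pi=\frac1H\sum_hd^\pi_{P^\star,h}$ and $\nu[g]=\int g\,d\nu$.

The kernel $P\wedge P^\star$ is the minimum of the measures $P(\cdot|x)$ and $P^\star(\cdot|x)$. It terminates the trajectory with its missing mass, so $d^\pi_{P\wedge P^\star,h}$ is dominated by both $d^\pi_{P,h}$ and $d^\pi_{P^\star,h}$.

The coverability $C_{\rm cov}$ is the infimum of those $c$ for which some distribution $\nu$ satisfies $d^\pi\le c\nu$ for all $\pi\in\Pi$.

**The Planner.** A planner $\mathrm{OP}(P,h,B)$ is a randomized program that tries to have $x_h\in B$. It receives the full description of $P$ and accesses $B$ through membership queries. It chooses the actions of one episode and may query before or during that episode. Its behavior is a policy in $\Pi$.

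Its *trace* is the list of points queried before $a_h$ is chosen, followed by $x_h$. We assume that the trace has at most $q$ entries, and pad it to length $q$ by repeating $x_h$.

**Assumption 2 (Weak Planner).** For some $\alpha\in(0,1]$ and $\epsilon_0\ge0$, and for all $P\in\mathcal P$, $h$ and $B$,
$$d^{\mathrm{OP}(P,h,B)}_{P,h}(B)\ \ge\ \alpha\sup_{\pi\in\Pi}d^\pi_{P\wedge P^\star,h}(B)-\epsilon_0 .$$

A planner that is $\epsilon_0$-optimal for black-box rewards satisfies this with $\alpha=1$: give it reward $\mathbf 1_B$ at step $h$ and zero elsewhere. The assumption asks for less, because the benchmark uses only transitions that $P$ shares with the true system. For example, the planner may ignore everything outside a workspace that $P^\star$ never leaves. The class may therefore contain models in which optimal planning is intractable.

## 4. Algorithm Framework

Define the *trace distribution* $\mu_P$ as follows. Draw $h$ uniformly, run $\mathrm{OP}(P,h,\emptyset)$ on an episode simulated in $P$, and output a uniformly random entry of the trace. Sampling from $\mu_P$ uses no real data.

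In round $n$, let $\widehat P_n$ be the MLE on the current data $\mathcal D$, and let $z_1,\dots,z_m$ be samples from $\mu_{\widehat P_n}$. For a model $P$ and a set $U$, write $\rho_P=\rho(P,\widehat P_n)$ and
$$L(P)=\sum_{(x,s')\in\mathcal D}\ln\frac{\widehat P_n(s'|x)}{P(s'|x)}\ge0,\qquad \Delta_U(P)^2=\frac1m\sum_{j:\,z_j\notin U}\rho_P(z_j)^2 .$$
Let $\iota=\ln(32|\mathcal P|/\delta)$. We call $P$ a *challenger* if
$$L(P)+4\iota\le\Lambda\,\Delta_U(P)^2. \tag{3}$$
A challenger disagrees with $\widehat P_n$ on the uncovered part of the trace by enough to justify its loss in likelihood. The parameters $N,M,m,R,\ell,\Lambda,\gamma$ are set in Appendix A.

> **Algorithm 1: The PT-MLP Framework**
>
> Set $\mathcal D=\emptyset$. For $n=1,\dots,N$:
>
> 1. *Model learning.* Let $\widehat P_n$ be the MLE on $\mathcal D$.
> 2. *Tracing.* Draw $z_1,\dots,z_m$ independently from $\mu_{\widehat P_n}$.
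> 3. *Bonus.* Set $U=\emptyset$. While the search below finds a challenger $P$:
>    - let $u_l$ be the fraction of the $z_j$ that lie in $\{\rho_P>2^{-l}\}\setminus U$;
>    - choose $l\in\{1,\dots,\ell\}$ maximizing $4^{-l}u_l$;
>    - add $\{\rho_P>2^{-l}\}$ to $U$.
>
>    Call the final set $U_n$.
> 4. *Planning.* Let $\pi_n$ draw $h$ uniformly and run $\mathrm{OP}(\widehat P_n,h,U_n)$.
> 5. *Policy cover.* Run $\pi_n$ for $M$ independent real episodes, and keep one uniformly chosen transition $(x,s')$ from each. If fewer than $2\gamma M$ of them have $x\in U_n$, return $\widehat P_n$. Otherwise add them to $\mathcal D$.

For general dynamics, the search maximizes $\Lambda\Delta_U(P)^2-L(P)$ by one call to (1), and then checks (3).

For Gaussian dynamics, let $\widehat f$ be the mean function of $\widehat P_n$. The search runs least squares on $w$ copies of $\mathcal D$ together with the randomly labeled points
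$$\big(z_j,\ \widehat f(z_j)+\lambda\xi_j\big)\quad\text{for } z_j\notin U,\qquad \xi_j\sim\mathcal N(0,I),$$
where $w=\lceil4G^2m\rceil$ and $\lambda=w\sqrt{2\Lambda}/(2G\sqrt m)$. It repeats this $R$ times with fresh $\xi_j$ and returns any solution that satisfies (3).

The bonus $\mathbf 1_{U_n}$ is not a valid uncertainty bound, since $\widehat P_n$ may be wrong at many points outside $U_n$. The analysis shows that the trace rarely contains such points, and hence that no policy is likely to reach them.

## 5. Analysis

Let $C=\min\{C_{\rm cov},\,q/\alpha\}$. The algorithm does not need to know $C_{\rm cov}$, which may be infinite. The notation $\widetilde O$ hides constants and a logarithmic factor.

**Theorem 1 (Gaussian Dynamics).** Fix $\epsilon,\delta\in(0,1)$. Let Assumptions 1 and 2 hold with $\epsilon_0\le\alpha^2\epsilon/(36H^2)$. With probability at least $1-\delta$, PT-MLP returns a model $\widehat P$ with
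$$\sup_{\pi\in\Pi}\big\|\mathbb P^\pi_{\widehat P}-\mathbb P^\pi_{P^\star}\big\|_{tv}\le\epsilon \tag{4}$$
after
$$\widetilde O\!\left(\frac{C\,q\,G^2H^8\iota^2}{\alpha^5\epsilon^4}\right)$$
episodes. The numbers of planner calls, least-squares calls and model evaluations, and the number of points in each least-squares problem, are $\mathrm{Poly}(q,H,G,1/\alpha,1/\epsilon,\iota)$.

The bound involves no features, Lipschitz constants or eluder dimension. It has no explicit dependence on the state dimension or the number of actions.

**Theorem 2 (General Dynamics).** With oracle (1) in place of least squares, the same conclusion holds for every finite class $\mathcal P$, after $\widetilde O\big(CqH^8\iota/(\alpha^5\epsilon^4)\big)$ episodes.

By (4), the value of every policy in $\Pi$, for every reward, differs by at most $H\epsilon$ between $\widehat P$ and $P^\star$. This gives a characterization of efficient learning.

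Consider a family of problems in which $H$, $G$ and $\ln|\mathcal P|$ are polynomial in a size parameter. Rewards are supplied as black boxes. Time is measured with access to the fitting oracle and the model operations of Section 3.

- *Planning is efficient* if some program, given any $P\in\mathcal P$, reward $r$ and $\epsilon$, plays an $\epsilon$-optimal policy of $\Pi$ for $P$ in polynomial time.
- *Learning is efficient* if some program, given $r,\epsilon,\delta$ and episodes from any $P^\star\in\mathcal P$, runs in polynomial time and outputs a polynomial-time controller. The controller may query $r$. It must play a policy of $\Pi$, which must be $\epsilon$-optimal with probability $1-\delta$.

**Corollary 3 (Learning Equals Planning).** For both Gaussian and general dynamics, learning is efficient if and only if planning is efficient.

Thus, given the fitting oracle, a full description of the dynamics offers no superpolynomial advantage over episodic access.

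Our theorems do not contain those of Song & Sun (2021). Their oracle may read the bonus symbolically, and their sample bound does not depend on its cost. In a high-dimensional KNR, a planner for arbitrary black-box goals may need exponential $q$.

## 6. Lower Bounds

As in PC-MLP, the learner accesses $\Pi$ only through the planner. A call submits a model from $\mathcal P$ and a reward, and returns a policy. With *trace access*, it also returns the queried points. The learner may execute and output arbitrary policies, and its computation is unrestricted.

**Theorem 4 (The Trace and Its Length Matter).** Let $K\ge100$ be prime, $D\ge16$ an integer, and $\epsilon_0\in[2^{-D/8},1]$. There are a known Gaussian class with $H=3$, $G=4$ and $\ln|\mathcal P|=D\ln K$, a known reward, and a random pair $(P^\star,\Pi)$ with $\Pi$ the mixtures of two policies, for which the following holds. In each case below there is an $\epsilon_0$-optimal planner such that any learner using at most $K/100$ episodes and $2^{D/4}$ calls is more than $1/2$ suboptimal with probability at least $0.9$.

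- **(a)** $q=O(D/\epsilon_0^2)$, and the learner has no trace access.
- **(b)** $q=O(KD/\epsilon_0^2)$, and the learner has trace access.

These instances have $C_{\rm cov}\le2$. Their witness rank is also at most two, since there are only two roll-in policies. Fix a small constant $\epsilon_0$.

In (a), take $K\approx2^D$. Every learner without the trace needs exponentially many episodes or calls, whereas PT-MLP needs $\mathrm{Poly}(D)$.

In (b), take $D=\lceil\log_2^2K\rceil$. Every learner making polynomially many calls needs $q/\mathrm{polylog}(q)$ episodes, whereas PT-MLP needs $q\cdot\mathrm{polylog}(q)$.

The theorem allows exponentially small planning error, but not zero error.

**Theorem 5 (Plain MLE Fails for General Dynamics).** Fix $\epsilon_0\in(0,1]$ and let $D\to\infty$. There is a random instance with $|\mathcal P|=2$, $H=3$, $C_{\rm cov}\le2$ and an $\epsilon_0$-optimal planner with $q=O(D)$, for which the following holds. Suppose a learner has trace access but obtains models only from a plain MLE oracle. If it uses at most $2^{D/8}$ episodes, planner calls and MLE input transitions in total, then it is more than $1/2$ suboptimal with probability $1-o(1)$.

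## 7. Conclusion

A supervised learner and an efficient planner suffice for exploration in any finite model class, provided that the learner sees where the planner evaluates its reward. For such reductions, the planner's query complexity governs the number of episodes, and witness rank does not. We have not optimized the exponents of $H$ and $1/\epsilon$, and we do not know whether the product $Cq$ is necessary when $C$ is large.

## Appendix A. Sample Complexity Analysis of PT-MLP

Set
$$\gamma=\frac{\alpha\epsilon}{9H^2},\qquad\kappa=\frac{\alpha\gamma^2}{2qG^2},\qquad\Lambda=\begin{cases}144\iota^2/\kappa&\text{(Gaussian)}\\12\iota/\kappa&\text{(general)},\end{cases}$$
$$\ell=\lceil\log_4\Lambda\rceil,\qquad k=\lfloor\ell\Lambda\rfloor,\qquad N=\Big\lfloor\frac{2q}{\alpha\gamma}\Big\rfloor+1,\qquad M=\Big\lceil\frac{72\ell\Lambda}\gamma\Big\rceil,$$
$$m=\Big\lceil\frac8\kappa\Big(k\ln(2\ell|\mathcal P|)+\ln\frac{4N}\delta\Big)\Big\rceil,\qquad R=\Big\lceil8\ln\frac{4N(k+1)}\delta\Big\rceil .$$
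The hypothesis on the planner now reads $\epsilon_0\le\alpha\gamma/4$.

### A.1 Model Learning from MLE

We use the standard likelihood argument (Zhang, 2006; Agarwal et al., 2020).

**Lemma 6.** With probability at least $1-\delta/32$, in every round $n$ we have $L(P^\star)\le2\iota$ and
$$M\sum_{i<n}d^{\pi_i}[\rho_P^2]\le3\big(L(P)+4\iota\big)\quad\text{for all }P\in\mathcal P .$$

*Proof.* Fix $P$. Given the past, a transition collected in round $i$ satisfies
$$\mathbb E\sqrt{P(s'|x)/P^\star(s'|x)}=1-d^{\pi_i}[\mathrm{He}^2(P,P^\star)]\le\exp\big(-d^{\pi_i}[\mathrm{He}^2(P,P^\star)]\big).$$
The product of the factors $\sqrt{P/P^\star}\,\exp(d^{\pi_i}[\mathrm{He}^2(P,P^\star)])$ is therefore a nonnegative supermartingale. Apply Ville's inequality and a union bound. Except with probability $|\mathcal P|e^{-\iota}=\delta/32$, for all $P$ and $n$,
$$\mathcal H(P):=M\sum_{i<n}d^{\pi_i}[\mathrm{He}^2(P,P^\star)]\le\iota+\tfrac12\big(L(P)-L(P^\star)\big).$$
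Taking $P=\widehat P_n$ gives $L(P^\star)\le2\iota$ and $\mathcal H(\widehat P_n)\le\iota$. By (2) and the triangle inequality,
$$M\sum_{i<n}d^{\pi_i}[\rho_P^2]\le6\mathcal H(P)+6\mathcal H(\widehat P_n)\le3L(P)+12\iota.\qquad∎$$

### A.2 Finding a Challenger

**Lemma 7.** Suppose that $L(P^\star)\le2\iota$ and $\Delta_U(P^\star)^2\ge\kappa/2$ when a search starts. Then it finds a challenger with conditional probability at least $1-\delta/(4N(k+1))$.

*Proof.* For general dynamics, the objective at $P^\star$ is at least $\Lambda\kappa/2-2\iota=4\iota$. Its maximizer therefore satisfies (3).

For Gaussian dynamics, let $v_f$ concatenate the vectors $f(z_j)-\widehat f(z_j)$ over $z_j\notin U$, and let $\xi$ concatenate the $\xi_j$. Put $\beta=2G\sqrt m$ and $b=\sqrt{2\Lambda}$. Then $\|v_f\|=\beta\Delta_U(f)\le\beta\le\lambda$ and $\lambda\beta/w=b$. Expanding the squares shows that least squares maximizes
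$$\Psi(f)=-L(f)+\frac1w\Big(\lambda\langle\xi,v_f\rangle-\tfrac12\|v_f\|^2\Big).$$
Consider the event
$$\langle\xi,v_{f^\star}\rangle\ge\|v_{f^\star}\|\quad\text{and}\quad\langle\xi,v_f\rangle\le\sqrt{2\iota}\,\|v_f\|\ \text{ for all }f.$$
Its probability is at least $0.158-|\mathcal P|e^{-\iota}\ge1/8$. On this event,
$$\Psi(f^\star)\ge-2\iota+\tfrac b2\Delta_U(f^\star)\ge-2\iota+\tfrac12\sqrt{\Lambda\kappa}=4\iota,$$
and every $f$ has $\Psi(f)\le-L(f)+b\sqrt{2\iota}\,\Delta_U(f)$. So the maximizer satisfies $L(f)+4\iota\le b\sqrt{2\iota}\,\Delta_U(f)$. Since $L(f)\ge0$,
$$4\iota\big(L(f)+4\iota\big)\le\big(L(f)+4\iota\big)^2\le4\iota\Lambda\,\Delta_U(f)^2,$$
which is (3). All $R$ attempts fail with probability at most $e^{-R/8}$. ∎

### A.3 Optimism on the Trace

We first show that the policy cover rarely visits the bonus set.

**Lemma 8.** Step 3 adds at most $k$ sets in each round. On the event of Lemma 6,
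$$\sum_{i<n}d^{\pi_i}(U_n)\le\gamma/4 .$$

*Proof.* Every $\rho\in[0,1]$ satisfies
$$\rho^2\le4^{-\ell}+4\sum_{l=1}^\ell4^{-l}\,\mathbf 1\{\rho>2^{-l}\}.$$
A challenger has $\Delta_U(P)^2\ge4/\Lambda\ge4\cdot4^{-\ell}$. Sum the display over the uncovered $z_j$ and divide by $m$. For the chosen level $l$ this gives $\frac34\Delta_U(P)^2\le4\ell\,4^{-l}u_l$, and hence
$$\Delta_U(P)^2\le6\ell\,4^{-l}u_l. \tag{5}$$
In particular $u_l\ge1/(\ell\Lambda)$. The fractions $u_l$ of successive additions sum to at most one, so there are at most $k$ additions.

Markov's inequality, Lemma 6, (3) and (5) give
$$\sum_{i<n}d^{\pi_i}(\rho_P>2^{-l})\le\frac{3\cdot4^l(L(P)+4\iota)}M\le\frac{3\cdot4^l\Lambda\Delta_U(P)^2}M\le\frac{18\ell\Lambda}M\,u_l .$$
Summing over the additions gives at most $18\ell\Lambda/M\le\gamma/4$. ∎

Next, the bonus set covers the true error on the trace.

**Lemma 9.** Except on an event of probability $\delta/2$, whenever the event of Lemma 6 holds, every round satisfies
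$$\mu_{\widehat P_n}\big[\rho_{P^\star}^2\mathbf 1_{U_n^c}\big]\le\kappa .$$

*Proof.* There are at most $N(k+1)$ searches. By Lemma 7, except with probability $\delta/4$, each round ends with $\Delta_{U_n}(P^\star)^2<\kappa/2$.

By Lemma 8, $U_n$ lies in a family of at most $(2\ell|\mathcal P|)^k$ sets. This family is determined by $\widehat P_n$, before the $z_j$ are drawn. Suppose a set $U$ in it has $\mu_{\widehat P_n}[\rho_{P^\star}^2\mathbf 1_{U^c}]>\kappa$. By the Chernoff bound, $\Delta_U(P^\star)^2\le\kappa/2$ has probability at most $e^{-m\kappa/8}$. A union bound over the family and the rounds costs another $\delta/4$. ∎

Finally, the trace dominates every policy. The proof is the usual adversary argument for unstructured search.

**Lemma 10.** For all $P\in\mathcal P$, $\pi\in\Pi$ and functions $g$ with values in $[0,1]$,
$$\frac\alpha H\sum_hd^\pi_{P\wedge P^\star,h}[g]\le q\,\mu_P[g]+\epsilon_0 .$$

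*Proof.* Run $\mathrm{OP}(P,h,B)$ and $\mathrm{OP}(P,h,\emptyset)$ in $P$ with the same planner and simulator randomness. The runs coincide until a point of $B$ is queried. If the first run has $x_h\in B$, then either such a query occurred or the second run has the same $x_h$. In both cases, the trace of the second run meets $B$. So Assumption 2 gives
$$\alpha\,d^\pi_{P\wedge P^\star,h}(B)-\epsilon_0\le\mathbb E\big[\text{number of entries in }B\text{ in the trace of }\mathrm{OP}(P,h,\emptyset)\big].$$
The average of the right side over $h$ is $q\mu_P(B)$. Take $B=\{g>t\}$ and integrate over $t\in[0,1]$. ∎

### A.4 Bounding the Number of Rounds

The episodes of Step 5 are drawn after $U_n$ and $\pi_n$ are fixed. By the Chernoff bounds, except with probability $Ne^{-M\gamma/3}$, every round satisfies
$$d^{\pi_n}(U_n)\ge\gamma\ \text{ if it continues},\qquad d^{\pi_n}(U_n)\le4\gamma\ \text{ if it returns}. \tag{6}$$
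Since $N\le1/\kappa$ and $M\gamma/3\ge\iota+1/\kappa$, this probability is at most $e^{-\iota}\le\delta/32$.

From now on we assume (6) and the conclusions of Lemmas 6 and 9. They hold together with probability at least $1-\delta$.

**Lemma 11.** The algorithm returns within $\lfloor2C/\gamma\rfloor+1\le N$ rounds.

*Proof.* Suppose that rounds $1,\dots,n$ all continue. The sets
$$V_i=U_i\setminus\bigcup_{i<j\le n}U_j$$
are disjoint. By (6) and Lemma 8,
$$\sum_{i\le n}d^{\pi_i}(V_i)\ge n\gamma-\sum_{j\le n}\sum_{i<j}d^{\pi_i}(U_j)\ge\frac{3n\gamma}4 .$$
By disjointness, the left side is at most $C_{\rm cov}$. By Lemma 10 with $P=P^\star$, it is also at most $(q+n\epsilon_0)/\alpha\le q/\alpha+n\gamma/4$. Thus $3n\gamma/4\le C+n\gamma/4$, so $n\le2C/\gamma$. ∎

### A.5 Concluding the Sample Complexity Calculation

*Proof of Theorems 1 and 2.* Suppose that round $n$ returns. Write $\widehat P=\widehat P_n$, $U=U_n$, and
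$$\underline d^\pi_h=d^\pi_{\widehat P\wedge P^\star,h},\qquad e(x)=\|\widehat P(\cdot|x)-P^\star(\cdot|x)\|_{tv}.$$
The kernel $\widehat P\wedge P^\star$ terminates at $x$ with probability $e(x)$. The measure it gives to complete trajectories is dominated by both $\mathbb P^\pi_{\widehat P}$ and $\mathbb P^\pi_{P^\star}$. Likewise, $d^\pi_{\widehat P,h}-\underline d^\pi_h$ is a nonnegative measure whose mass is the probability of termination before step $h$. Hence
$$\big\|\mathbb P^\pi_{\widehat P}-\mathbb P^\pi_{P^\star}\big\|_{tv}\le\sum_{t<H}\underline d^\pi_t[e],\qquad d^\pi_{\widehat P,h}(U)\le\underline d^\pi_h(U)+\sum_{t<h}\underline d^\pi_t[e]. \tag{7}$$

*Step 1: the error outside $U$ is small.* Let $g=e\,\mathbf 1\{e>\gamma\}\mathbf 1_{U^c}$. Then $e\mathbf 1_{U^c}\le\gamma+g$. By (2), also $g\le G^2\rho_{P^\star}^2\mathbf 1_{U^c}/\gamma$. Lemmas 9 and 10 give, for every $\pi\in\Pi$,
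$$\sum_t\underline d^\pi_t[e\mathbf 1_{U^c}]\le H\gamma+\frac H\alpha\Big(\frac{qG^2\kappa}\gamma+\epsilon_0\Big)\le2H\gamma. \tag{8}$$

*Step 2: no policy is likely to reach $U$.* Let $\pi^h=\mathrm{OP}(\widehat P,h,U)\in\Pi$. Use $e\le\mathbf 1_U+e\mathbf 1_{U^c}$ in (7), and then (8):
$$d^{\pi^h}_{\widehat P,h}(U)\le\sum_{t\le h}\underline d^{\pi^h}_t(U)+2H\gamma\le H\,d^{\pi^h}(U)+2H\gamma .$$
The policy $\pi_n$ is the uniform mixture of the $\pi^h$. So Assumption 2 and (6) give, for every $\pi\in\Pi$,
$$\alpha\sum_h\underline d^\pi_h(U)\le H^2d^{\pi_n}(U)+2H^2\gamma+H\epsilon_0\le7H^2\gamma. \tag{9}$$

*Step 3: conclusion.* By (7), (8) and (9),
$$\big\|\mathbb P^\pi_{\widehat P}-\mathbb P^\pi_{P^\star}\big\|_{tv}\le\frac{7H^2\gamma}\alpha+2H\gamma\le\frac{9H^2\gamma}\alpha=\epsilon .$$
By Lemma 11, the number of episodes is at most $(2C/\gamma+1)M=O(C\ell\Lambda/\gamma^2)$. Substituting the parameters gives the two stated bounds.

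The algorithm makes at most $N(m+M)$ planner calls and $N(1+(k+1)R)$ fitting calls. Each fitting problem has at most $wNM+m$ points. A membership query to $U_n$ needs at most $k$ evaluations of $\rho$. All these quantities are polynomial. ∎

*Remark.* The proof applies Assumption 2 only to finite Boolean combinations of sets $\{\rho(P,P')>t\}$ with $P,P'\in\mathcal P$. The planner need not succeed on any other goal.

*Proof of Corollary 3.* Suppose that planning is efficient. For any inverse-polynomial $\epsilon_0$, the planner satisfies Assumption 2 with $\alpha=1$, and $q$ is at most its running time plus one. Run PT-MLP with accuracy $\epsilon/(4H)$, and output the planner applied to $(\widehat P,r)$ with accuracy $\epsilon/2$. (If no round returns, use the last model.) By (4), this controller is $\epsilon$-optimal with probability at least $1-\delta$.

Conversely, suppose that learning is efficient. Given $P$, run the learner on episodes simulated in $P$, with accuracy $\epsilon/2$ and failure probability $\epsilon/(2H)$. Then play its output. The resulting mixture lies in $\Pi$ and is $\epsilon$-optimal for $P$. ∎

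## Appendix B. Proofs of the Lower Bounds

### B.1 Proof of Theorem 4

We use the orthogonality argument from statistical query lower bounds (Blum et al., 1994).

*The instance.* States lie in $\mathbb R^2$, $s_0=0$, and actions lie in $\mathbb F_K$. Split $\mathbb R$ into $K^D$ intervals of equal standard Gaussian measure, labeled by $\mathbb F_K^D$. Let $c(s)$ be the label of the first coordinate of $s$. For $j\in\mathbb F_K^D$, define
$$f_j(s,a)=\begin{cases}(0,4)&\text{if }s\ne s_0\text{ and }a=\langle j,c(s)\rangle,\\(0,0)&\text{otherwise.}\end{cases}$$
The reward is one at step 2 if the second coordinate of the state exceeds 2, and is zero otherwise.

Let $\pi_u$ act uniformly. Let $\pi_j$ do the same, except that it plays $\langle j,c(s_1)\rangle$ at step 1. Draw $j$ uniformly, set $P^\star=P_{f_j}$, and let $\Pi$ be the mixtures of $\pi_u$ and $\pi_j$.

*Few indices look good for any one call.* Fix a call $(P,r)$. Let $Q(c,a)\in[0,2]$ be the expected reward of steps 1 and 2 in $P$, given $c(s_1)=c$ and $a_1=a$, with $a_2$ uniform. Put
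$$\psi_j(c,a)=K\,\mathbf 1\{a=\langle j,c\rangle\}-1.$$
The advantage of $\pi_j$ over $\pi_u$ is $A_j=\mathbb E[\psi_jQ]$, with $(c,a)$ uniform. The $\psi_j$ are pairwise orthogonal and have squared norm $K-1$. Bessel's inequality gives $\sum_jA_j^2\le4K$. Hence at most $64K/\epsilon_0^2$ indices have $A_j>\epsilon_0/4$.

*The planners.* Both planners estimate $A_j$ from $m_0=\lceil128D/\epsilon_0^2\rceil$ independent samples of $s_1$. They return $\pi_j$ if the estimate exceeds $\epsilon_0/2$, and $\pi_u$ otherwise.

- Planner (a) simulates one continuation of each policy per sample. It makes $4m_0$ queries.
- Planner (b) simulates one continuation after every action per sample. It makes $2Km_0$ queries, and it generates them without using $j$.

By Hoeffding's inequality, the estimate is within $\epsilon_0/4$ of $A_j$ except with probability $2e^{-D}\le2^{-D}$. The expected suboptimality is therefore at most $3\epsilon_0/4+2^{1-D}\le\epsilon_0$.

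*The null experiment.* Replace the true mean function by zero and let every call return $\pi_u$. In case (b), still show the queried points. The learner's view is now independent of $j$. Under the natural coupling, the null and real experiments agree unless one of two events occurs in the null experiment.

1. Some call would have returned $\pi_j$. This has probability at most
$$2^{D/4}\big(64K^{1-D}\epsilon_0^{-2}+2^{-D}\big)\le0.01.$$
2. The learner plays $a=\langle j,c(s)\rangle$ at step 1 or 2 of some episode. At each such step this has probability at most $1/K+K^{-D}\le2/K$. The total is at most $0.04$.

Let $p$ be the probability that the null output plays $\langle j,c(s_1)\rangle$ at step 1. Then $\mathbb Ep\le2/K$, so $\Pr(p>0.4)\le0.05$. When $p\le0.4$, the suboptimality is $(1-p)\Pr(|\mathcal N(0,1)|\le2)>1/2$. The three exceptional probabilities sum to at most $0.1$. ∎

### B.2 Proof of Theorem 5

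Let $K=2^D$. There are $K$ actions. The states are $s_0$, $K$ contexts, $K$ prizes and a sink. The reward is one at a prize and zero elsewhere.

In $P_0$, the state $s_0$ leads to a uniform context and every other state leads to the sink. Draw a uniform function $g$ from contexts to actions, and a uniform prize $y$. The model $P^\star$ equals $P_0$, except that each pair $(c,g(c))$ leads to $y$. Let $\mathcal P=\{P_0,P^\star\}$, with MLE ties resolved in favor of $P_0$.

Let $\Pi$ be the mixtures of $\pi_u$ and $\pi_g$, where $\pi_g$ plays $g$ at step 1 and is otherwise uniform. Use planner (a), for which $m_0=O(D)$.

In the null experiment, the environment is $P_0$ and MLE always returns $P_0$. The planner shows its true queries but returns $\pi_u$. The learner's view is independent of $y$. It depends on $g$ only at the contexts sampled by the planner, of which there are at most $m_0K^{1/8}$. The two experiments can diverge in three ways.

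1. *MLE returns $P^\star$.* This requires an input transition ending in $y$, which has probability at most $K^{-7/8}$.
2. *A real episode plays $g(c)$.* Each episode does so with probability at most $(m_0K^{1/8}+1)/K$. The total is $o(1)$.
3. *A call returns $\pi_g$.* Given the view, the advantage is an average of $K$ terms in $[-2,2]$. The revealed contexts contribute at most $2m_0K^{-7/8}$, and the other terms are independent with mean zero. By Hoeffding's inequality, the advantage exceeds $\epsilon_0/4$ with probability $e^{-\Omega(K)}$. Adding the estimation failure probability $2^{-D}$ and summing over the calls gives $o(1)$.

The null output has expected value at most $(m_0K^{1/8}+1)/K=o(1)$ in $P^\star$, while $\pi_g$ has value one. Markov's inequality completes the proof. ∎

## Appendix C. Auxiliary Lemmas

**Chernoff bounds.** Let $\widehat p$ be the average of $n$ independent, identically distributed variables in $[0,1]$ with mean $p$.

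- If $p\le u$, then $\Pr(\widehat p\ge2u)\le e^{-nu/3}$.
- If $p\ge u$, then $\Pr(\widehat p\le u/2)\le e^{-nu/8}$.

**Ville's inequality.** A nonnegative supermartingale started at one ever exceeds $e^\iota$ with probability at most $e^{-\iota}$.

**Proof of (2).** For general dynamics, use the standard inequality $\|p-p'\|_{tv}^2\le2\,\mathrm{He}^2(p,p')$. For unit-covariance Gaussians whose means are $2G\rho$ apart, Pinsker's inequality bounds the total variation distance by $G\rho$. Since $G\ge1$ and $\rho\le1$, we also have
$$\mathrm{He}^2=1-e^{-G^2\rho^2/2}\ge1-e^{-\rho^2/2}\ge\rho^2/3.\qquad∎$$
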